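\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem*{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\s{\sigma}
\def\t{\tau}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}

\title{Sharp rates of universality in bipartite mean field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how fast the quenched pressure of a bipartite spin glass, with $n$ bounded symmetric spins and no external field, approaches the one with gaussian noise. At every positive temperature the difference is $O(1/n)$ for any centered noise with unit variance and finite fourth moment, whatever its skewness. The previous bound was $O(n^{-1/2})$. More generally, if the $p$-th moment is finite, $p>2$, the difference is $O(n^{1-p/2})$ as soon as the even moments of order less than $p$ and the odd moments of order less than $1+p/4$ are gaussian. For $\pm1$ spins these conditions are necessary for the bound to hold at all temperatures, and at no temperature can the exponent be improved uniformly over the noise. The main tool is an expansion over even subgraphs, valid at every positive temperature. It shows that randomizing the signs of a centered noise with finite third moment changes the quenched pressure by only $O(n^{-3})$.
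\end{abstract}

\section*{Introduction}

The limiting pressure of the Sherrington--Kirkpatrick (SK) model is the same for all centered couplings of unit variance. This was proved by Talagrand \cite{Tal} for $\pm1$ couplings and by Guerra and Toninelli \cite{GT} for symmetric couplings with finite fourth moment. Carmona and Hu \cite{CH} needed only a finite third moment, and obtained an error $O(n^{-1/2})$ for $n$ spins. Chatterjee \cite{Cha} removed the third moment assumption. The bipartite model was treated by Genovese \cite[Theorem 1]{Gen}: if the first $m\geq2$ moments of the noise $\xi$ are those of a standard gaussian $g$, and $\E|\xi|^{m+1}<\infty$, then the pressures satisfy
\be\label{eq:old}
\big|\E A^\xi_{N,K}-\E A^g_{N,K}\big|\leq C\,n^{-(m-1)/2},\qquad n=N+K.
\ee
For $\pm1$ spins the common limit has recently been identified by Chen, Issa and Mourrat \cite{CIM}.

In (\ref{eq:old}) the rate is set by the first unmatched moment, whether it is even or odd. Recent comparisons on the finer scale $1/n$ avoid the third moment by assumption. Cheng, Liu, Shao and Xu \cite{CLSX} match three moments in the SK model, and Pei \cite{Pei} takes symmetric couplings in his study of the critical overlap. Choo and Lee \cite{CL} compute the $1/n$ correction in bipartite models, at high temperature and for symmetric noise. Y.-T. Chen \cite{YTC} needs only two moments for the universality of spin distributions, but that result is qualitative and concerns generic mixed $p$-spin models.

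We show that, without external field, odd moments matter far less than (\ref{eq:old}) suggests, at every positive temperature. An unmatched even moment of order $a$ costs at most $n^{1-a/2}$, but an unmatched odd moment of order $b\geq3$ costs at most $n^{3-2b}$. Thus skewness contributes $O(n^{-3})$ rather than $O(n^{-1/2})$. For $\pm1$ spins both exponents are attained, and we obtain necessary and sufficient moment conditions for the rate in (\ref{eq:old}) to hold at all temperatures.

The reason is gauge symmetry \cite{Nis}, which allows the asymmetry of the noise to act only along closed loops. Loop expansions of the partition function are a classical high temperature tool \cite{ALR}. Here we expand the \emph{law of the noise} instead, and control the remainder by exploring each subgraph from a vertex of odd degree. The exploration is modelled on the backbone of a random current \cite{Aiz}. The repeated gain of a small factor from an unpaired index has a counterpart in random matrix theory, in the work of Schnelli and Xu \cite{SX}. Our upper bounds use no information on the Gibbs measure.

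The paper is arranged as follows. Section 1 describes the model and its symmetry. Section 2 contains the statements, and Section 3 their proofs. In Section 4 we apply the method to the SK model and list some questions that remain open.

\section{The Bipartite Model and its Gauge Symmetry}

The two parties are independent spins $\s_1,\dots,\s_N$ with law $\mu$ and $\t_1,\dots,\t_K$ with law $\nu$. Both laws are symmetric and supported in $[-1,1]$; a larger compact support can be absorbed in the temperature. The spins are \emph{dichotomic} if $\mu$ and $\nu$ are uniform on $\{\pm1\}$.

We regard the $n=N+K$ spins as the vertices of the complete bipartite graph, with edge set $\cE$, and write $s_e=\s_i\t_j$ for $e=(i,j)$. For couplings $x\in\R^\cE$ let
$$
F(x)=\log\E_{\s,\t}\exp\Big(\sum_{e\in\cE}x_es_e\Big),
$$
and let $\omega$ be the corresponding Boltzmann state, also on several replicas.

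A \emph{noise} is a real random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The same letter denotes an array of independent copies indexed by $\cE$. With the normalization of \cite{Gen}, the pressure at inverse temperature $\beta\in(0,\infty)$ is
$$
A^\xi_{N,K}=\frac1nF(\lambda\xi),\qquad\lambda=\beta\sqrt{\frac2n}.
$$
We write $g$ for the standard gaussian noise and $\gamma$ for its law. The \emph{symmetrized} noise is $\bar\xi=\varepsilon\xi$, with $\varepsilon$ an independent fair sign. Asymptotic statements refer to the limit $n\to\infty$, $N/n\to\alpha\in(0,1)$.

We call a smooth function $f$ of the couplings
\begin{itemize}
\item \emph{regular} if, for each $k\geq1$, its partial derivatives of order $k$ are bounded by a constant $B_k$ independent of $N$ and $K$;
\item \emph{gauge invariant} if, for each vertex $v$, it is unchanged when the signs of all $x_e$ with $e\ni v$ are reversed.
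\end{itemize}
The function $F$ is regular, because its derivatives are joint cumulants under $\omega$ of variables $s_e\in[-1,1]$. It is gauge invariant, because the spin at $v$ has a symmetric law.

Constants $C,c>0$ may depend on $\beta$, on the exponents and the moment bound $M$ in each statement, and on the $B_k$. In the lower bounds and asymptotic formulas they may also depend on $\alpha$. They never depend on $N$ and $K$.

\section{Results}

We begin with a version in several variables of the Taylor estimate that underlies \cite{CH,Cha,Gen}.

\begin{lemma}
Let $r>2$, and let $\pi$ be a finite signed measure on $\R$ such that $\int|y|^rd|\pi|\leq M$ and $\int y^jd\pi=0$ for all integers $0\leq j<r$. Let $u:\R^k\to\R$ be smooth, with partial derivatives of orders $1,\dots,k\lceil r\rceil+1$ bounded by $B$. Then
\be\label{eq:lem1}
\Big|\int u(\lambda y)\,\pi^{\otimes k}(dy)\Big|\leq B\,(2M\lambda^r)^k.
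\ee
If $r$ is an integer, then as $\lambda\to0$ with $\pi$ and $B$ fixed, uniformly in $u$,
\be\label{eq:lem2}
\int u(\lambda y)\,\pi^{\otimes k}(dy)=\lambda^{rk}\Big[\Big(\frac1{r!}\int y^rd\pi\Big)^k\partial_1^r\cdots\partial_k^ru(0)+o(1)\Big].
\ee
\end{lemma}

The case $k=1$ gives the usual comparison. Let $P_0,P_1$ be the laws of two noises, and let $\E_t$ denote expectation over independent $y_e$ with law $P_t=(1-t)P_0+tP_1$. Differentiating in $t$,
\be\label{eq:interp}
\E_1f(\lambda y)-\E_0f(\lambda y)=\sum_{e\in\cE}\int_0^1dt\;\E_t\int f(\lambda y)\,(P_1-P_0)(dy_e).
\ee
Suppose that $P_0$ and $P_1$ have the same moments of order less than $p$, where $p>2$, and absolute $p$-th moments at most $M$. By (\ref{eq:lem1}), changing the law of one coupling costs at most $C\lambda^p$ for a regular $f$, and so
\be\label{eq:lind}
\big|\E_1f(\lambda y)-\E_0f(\lambda y)\big|\leq C\,n^{2-p/2}.
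\ee
For $f=F$ and $p=m+1$ this is (\ref{eq:old}), up to the value of the constant. Our main result is that about three quarters of the conditions on odd moments can be dropped.

\begin{theorem}\label{th:main}
Let $p>2$, and let $\xi$ be a noise with $\E|\xi|^p\leq M$ such that
\begin{enumerate}
\item[(i)] $\E\xi^k=\E g^k$ for every even $k<p$;
\item[(ii)] $\E\xi^k=0$ for every odd $k<1+p/4$.
\end{enumerate}
Then, for every $\beta>0$ and all $N,K\geq1$,
$$
\big|\E A^\xi_{N,K}-\E A^g_{N,K}\big|\leq C\,n^{1-p/2}.
$$
\end{theorem}

Condition (ii) holds for every noise when $p\leq8$. For instance, a skewed noise with $\E\xi^4=3$ and $\E\xi^6<\infty$ has rate $n^{-2}$, where (\ref{eq:old}) gives $n^{-1/2}$.

\begin{corollary}\label{co:main}
Let $\beta>0$.
\begin{enumerate}
\item[(a)] For every noise with $\E\xi^4\leq M$, the two pressures can be coupled so that $\E|A^\xi_{N,K}-A^g_{N,K}|\leq C/n$.
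\item[(b)] Under the hypotheses of (\ref{eq:old}) with $m$ even, $\E A^\xi_{N,K}-\E A^g_{N,K}=o(n^{-(m-1)/2})$. If also $\E|\xi|^{m+2}<\infty$, the difference is $O(n^{-m/2})$.
\end{enumerate}
\end{corollary}

Theorem \ref{th:main} rests on a comparison between $\xi$ and $\bar\xi$. Let $P$ and $P_+$ be their laws, and let $P_-=P-P_+$. For $G\subset\cE$ define
$$
w(G)=\int f(\lambda y)\prod_{e\in G}P_-(dy_e)\prod_{e\notin G}P_+(dy_e),
$$
so that $w(\emptyset)=\E f(\lambda\bar\xi)$. We call $G$ \emph{even} if every vertex has even degree in $G$.

\begin{theorem}\label{th:loop}
Let $r>2$, and let $\xi$ be a noise with $\E|\xi|^r\leq M$ whose odd moments of order less than $r$ vanish. Let $f$ be regular and gauge invariant. Then, for every $\beta>0$ and every integer $\ell\geq1$,
\be\label{eq:loop}
\Big|\E f(\lambda\xi)-\sum_{G\ \mathrm{even},\ |G|<\ell}w(G)\Big|\leq C\,n^{-\ell(r-2)/2}.
\ee
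In particular
\be\label{eq:sign}
\big|\E f(\lambda\xi)-\E f(\lambda\bar\xi)\big|\leq C\,n^{4-2r},
\ee
and every noise with $\E|\xi|^3\leq M$ satisfies $|\E A^\xi_{N,K}-\E A^{\bar\xi}_{N,K}|\leq Cn^{-3}$.
\end{theorem}

The remaining statements show that these bounds are sharp. Put $\beta_c=(4\alpha(1-\alpha))^{-1/4}$. Writing $[x^k]$ for the Taylor coefficient at zero, set
$$
c_a=[x^a]\log\cosh x\quad(a\ \text{even}),\qquad
c'_b=\sum_{k\leq b,\ k\ \mathrm{odd}}\frac1k\big([x^b]\tanh^kx\big)^4\quad(b\ \text{odd}).
$$
Each $c_a$, $a\geq2$, is a nonzero multiple of the $a$-th Bernoulli number, so it does not vanish, and $c'_b\geq1/b$. The first values we need are $c_4=-1/12$ and $c'_3=28/81$.

\begin{theorem}\label{th:high}
Let the spins be dichotomic, $\beta<\beta_c$, and $\xi$ a fixed noise.
\begin{enumerate}
\item[(a)] If $a\geq4$ is even, $\E\xi^a<\infty$, and the even moments of lower order are gaussian, then
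$$
n^{a/2-1}\big(\E A^{\bar\xi}_{N,K}-\E A^g_{N,K}\big)\longrightarrow\alpha(1-\alpha)(2\beta^2)^{a/2}\,c_a\,(\E\xi^a-\E g^a).
$$
\item[(b)] If $b\geq3$ is odd, $\E|\xi|^b<\infty$, and the odd moments of lower order vanish, then
$$
n^{2b-3}\big(\E A^\xi_{N,K}-\E A^{\bar\xi}_{N,K}\big)\longrightarrow\tfrac14\alpha^2(1-\alpha)^2(2\beta^2)^{2b}\,c'_b\,(\E\xi^b)^4.
$$
\end{enumerate}
\end{theorem}

For $a=4$, the constant in (a) is the fourth moment term found in \cite{CL} under stronger assumptions on the tails.

\begin{corollary}\label{co:iff}
Let the spins be dichotomic, $p>2$, and $\xi$ a noise with $\E|\xi|^p<\infty$. Then $\E A^\xi_{N,K}-\E A^g_{N,K}=O(n^{1-p/2})$ for every $\beta>0$ if and only if (i) and (ii) hold.
\end{corollary}

Finally, the rate does not improve at low temperature.

\begin{theorem}\label{th:low}
Let the spins be dichotomic.
\begin{enumerate}
\item[(a)] For every $\beta>0$ and $p>2$ there are $M,c>0$ with the following property. For all large $n$ there is a noise $\xi$, depending on $N$ and $K$, which satisfies the hypotheses of Theorem \ref{th:main} and
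$|\E A^\xi_{N,K}-\E A^g_{N,K}|\geq c\,n^{1-p/2}$.
\item[(b)] If $\beta<\frac32\beta_c$, every fixed noise with finite $\kappa=\E\xi^4-3\neq0$ satisfies
$$
\liminf\,\frac n\kappa\big(\E A^g_{N,K}-\E A^\xi_{N,K}\big)>0.
$$
\end{enumerate}
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of the Lemma]
Let $d=\lceil r\rceil-1$, so that $d<r\leq d+1$. Let $R_l$ be the operator that subtracts the Taylor polynomial of degree $d$ at zero in the $l$-th variable. Since $\pi$ annihilates polynomials of degree at most $d$, we may replace $u$ by $R_1\cdots R_ku$ in the integral.

In one variable, $|Ru(x)|$ is at most $|x|^{d+1}\|u^{(d+1)}\|_\infty$, and also at most $2|x|^d\|u^{(d)}\|_\infty$. Using the first bound for $|x|\leq1$ and the second for $|x|>1$,
$$
|Ru(x)|\leq2|x|^r\max\big(\|u^{(d)}\|_\infty,\|u^{(d+1)}\|_\infty\big).
$$
Each $R_l$ commutes with derivatives in the other variables. Applying this bound $k$ times gives $|R_1\cdots R_ku(x)|\leq B\prod_l2|x_l|^r$, and (\ref{eq:lem1}) follows.

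If $r=d+1$, the integral form of the remainder gives
$$
R_1\cdots R_ku(x)=\prod_l\frac{x_l^r}{r!}\;\E_\theta\big[(\partial_1^r\cdots\partial_k^ru)(\theta_1x_1,\dots,\theta_kx_k)\big],
$$
where the $\theta_l$ are independent with density $r(1-\theta)^{r-1}$ on $[0,1]$. The last expectation differs from $\partial_1^r\cdots\partial_k^ru(0)$ by at most $B\min(2,\sum_l|x_l|)$. Dominated convergence yields (\ref{eq:lem2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loop}]
\emph{Step 1: partial sums.} For disjoint $H,S\subset\cE$ put
$$
W(H,S)=\int f(\lambda y)\prod_{e\in H}P_-(dy_e)\prod_{e\in S}P_+(dy_e)\prod_{e\notin H\cup S}P(dy_e).
$$
Writing $P=P_++P_-$ in the last product gives $W(H,S)=\sum w(G)$, the sum being over all $G$ with $H\subset G\subset\cE\setminus S$.

The reflection $y\mapsto-y$ preserves $P_+$ and changes the sign of $P_-$. Reflecting all the variables at a vertex $v$ and using gauge invariance, we get $w(G)=(-1)^{\deg_Gv}w(G)$. So $w(G)=0$ unless $G$ is even, and
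\be\label{eq:cube}
W(H,S)=\sum_{G\ \mathrm{even},\ H\subset G\subset\cE\setminus S}w(G).
\ee
In particular $\E f(\lambda\xi)=W(\emptyset,\emptyset)$ is the sum of $w(G)$ over all even $G$.

The even moments of $P_-$ vanish, including its total mass, and its odd moments are those of $\xi$. Moreover $|P_-|\leq P_+$. We apply (\ref{eq:lem1}) to the variables in $H$, and then integrate the others, whose laws are probability measures. With $\delta=(r-2)/2>0$ we have $\lambda^r=Cn^{-1-\delta}$, so
\be\label{eq:W}
|W(H,S)|\leq C_k\,n^{-k(1+\delta)},\qquad k=|H|\geq1,
\ee
uniformly in $S$.

\emph{Step 2: exploration.} We must bound the sum of $w(G)$ over the even $G$ with $|G|\geq\ell$. We shall split it into sums of the form (\ref{eq:cube}).

Order the vertices and the edges, and fix an integer $L\geq\ell+\ell/\delta$. To each $H\subset\cE$ attach a set $\cC(H)$ of candidate edges:
\begin{itemize}
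\item if $H$ is even, $\cC(H)=\cE\setminus H$;
\item otherwise, $\cC(H)$ consists of the edges outside $H$ that meet the first vertex of odd degree in $H$.
\end{itemize}
Let $G$ be even with $|G|\geq\ell$. Starting from $H_0=\emptyset$, let $e_j$ be the first edge of $\cC(H_{j-1})$ that belongs to $G$, and set $H_j=H_{j-1}\cup\{e_j\}$. Stop at the first $k\geq\ell$ such that $H_k$ is even or $k=L$.

Until we stop, the next edge exists. Indeed, if $H_{j-1}$ is even then $j-1<\ell\leq|G|$. If it is not even, its first vertex of odd degree has even degree in $G$, and so meets an edge of $G\setminus H_{j-1}$.

Call $\mathbf e=(e_1,\dots,e_k)$ the \emph{record} of $G$. It determines the sets of accepted and of rejected edges,
$$
H_{\mathbf e}=H_k,\qquad S_{\mathbf e}=\bigcup_{j=1}^k\{e\in\cC(H_{j-1}):e<e_j\},
$$
and $H_{\mathbf e}\subset G\subset\cE\setminus S_{\mathbf e}$. Conversely, let $G'$ be even with $H_{\mathbf e}\subset G'\subset\cE\setminus S_{\mathbf e}$. Then $|G'|\geq k\geq\ell$, and by induction on $j$ the exploration of $G'$ makes the same choices and stops at the same time. Thus $G'$ has record $\mathbf e$. By (\ref{eq:cube}),
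\be\label{eq:records}
\sum_{G\ \mathrm{even},\ |G|\geq\ell}w(G)=\sum_{\mathrm{records}\ \mathbf e}W(H_{\mathbf e},S_{\mathbf e}).
\ee

\emph{Step 3: counting.} An even set of $k$ edges touches at most $k$ vertices. Hence there are at most $k^{2k}n^k$ records of length $k$ with $H_{\mathbf e}$ even.

Every other record has length $L$. In such a record there are at most $n$ choices for $e_j$ if $H_{j-1}$ is not even, and at most $n^2$ if it is. The second case occurs only for $j\leq\ell$. So there are at most $n^{L+\ell}$ such records.

By (\ref{eq:W}), the modulus of (\ref{eq:records}) is at most
$$
\sum_{k=\ell}^LC_kk^{2k}n^{-k\delta}+C_Ln^{\ell-L\delta}\leq Cn^{-\ell\delta}.
$$
This proves (\ref{eq:loop}). A nonempty even set contains a cycle, so in a bipartite graph it has at least four edges. Taking $\ell=4$ gives (\ref{eq:sign}). The last assertion is the case $r=3$, $f=F$.
\end{proof}

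\begin{proof}[Proof of Theorem \ref{th:main}]
Let $f$ be regular and gauge invariant, and let
$$
r=\min\{p,\max(3,1+p/4)\}.
$$
Then $2<r\leq p$ and $r\geq1+p/4$. By (ii), the odd moments of order less than $r$ vanish. So (\ref{eq:sign}) gives
$$
|\E f(\lambda\xi)-\E f(\lambda\bar\xi)|\leq Cn^{4-2r}\leq Cn^{2-p/2}.
$$
By (i), all the moments of $\bar\xi$ of order less than $p$ are gaussian, so (\ref{eq:lind}) applies to $\bar\xi$ and $g$. Altogether
\be\label{eq:mainf}
|\E f(\lambda\xi)-\E f(\lambda g)|\leq Cn^{2-p/2}.
\ee
Take $f=F$ and divide by $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:main}]
(a) Let $\phi$ be $1$-Lipschitz and let $\phi_1=\phi*\gamma$. Then $|\phi-\phi_1|\leq1$. The function $\phi_1\circ F$ is gauge invariant and regular, with constants independent of $\phi$. By (\ref{eq:mainf}) with $p=4$,
$$
|\E\phi(nA^\xi_{N,K})-\E\phi(nA^g_{N,K})|\leq C.
$$
Kantorovich duality provides the coupling.

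(b) The second claim is Theorem \ref{th:main} with $p=m+2$. For the first, (\ref{eq:sign}) with $r=m+1$ gives
$$
\E A^\xi_{N,K}-\E A^{\bar\xi}_{N,K}=O(n^{1-2m})=o(n^{-(m-1)/2}).
$$
To compare $\bar\xi$ with $g$, use (\ref{eq:interp}) and (\ref{eq:lem2}) with $k=1$, $r=m+1$ and $\pi=P_+-\gamma$. The leading term vanishes because $m+1$ is odd.
\end{proof}

From now on the spins are dichotomic. Fix an edge $e$. Let $Z_\pm$ be the partition function with $x_e=0$, restricted to $s_e=\pm1$, and let $h=\frac12\log(Z_+/Z_-)$. Then $Z_\pm$ and $h$ do not depend on $x_e$, and
\be\label{eq:h}
F(x)=\log\cosh(x_e+h)+\log\big(2\sqrt{Z_+Z_-}\big).
\ee
Under the moment hypotheses of Theorem \ref{th:high}(a), apply (\ref{eq:interp}) with $P_0=\gamma$ and $P_1=P_+$, and then (\ref{eq:lem2}). At every $\beta>0$ we obtain
\be\label{eq:even}
\E F(\lambda\bar\xi)-\E F(\lambda g)=|\cE|\,\lambda^a\Big[\frac{\E\xi^a-\E g^a}{a!}\int_0^1\E_t(\log\cosh)^{(a)}(h)\,dt+o(1)\Big].
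\ee

\begin{proof}[Proof of Theorem \ref{th:high}]
\emph{Step 1: the spins decouple.} This is a standard second moment argument. For two replicas let
$$
q=\frac1N\sum_i\s_i^1\s_i^2,\qquad q'=\frac1K\sum_j\t_j^1\t_j^2,\qquad Q=\frac{Nq^2+Kq'^2}2.
$$
Fix $\eta>0$ with $(\beta/\beta_c)^2+\eta<1$, and put $\tilde F=2F+\log\omega(e^{\eta Q})$. This function is regular, since its derivatives are cumulants of the variables $s_e^1+s_e^2$.

We have $\lambda^2NKqq'\leq\lambda^2\sqrt{NK}\,Q$ and $\lambda^2\sqrt{NK}\to(\beta/\beta_c)^2$. Also $\E_{\s,\t}e^{cQ}\leq(1-c)^{-1}$ for $0\leq c<1$. Hence, for large $n$,
$$
\E e^{2F(\lambda g)}\leq\E e^{\tilde F(\lambda g)}=e^{\lambda^2NK}\,\E_{\s,\t}e^{\lambda^2NKqq'+\eta Q}\leq Ce^{\lambda^2NK},
$$
while $\E e^{F(\lambda g)}=e^{\lambda^2NK/2}$. By the Paley--Zygmund inequality, $F(\lambda g)\geq\lambda^2NK/2-\log2$ with probability bounded below. By the Efron--Stein inequality its variance is at most $\lambda^2NK\leq Cn$.

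We combine these facts with Jensen's inequality, and then use (\ref{eq:lind}) with $p=3$. Uniformly over noises $\zeta$ with $\E|\zeta|^3\leq M$, we obtain
\be\label{eq:ann}
\E F(\lambda\zeta)=\tfrac12\lambda^2NK+O(\sqrt n),\qquad\E\tilde F(\lambda\zeta)\leq\lambda^2NK+O(\sqrt n).
\ee
Therefore $\eta\,\E\omega(Q)\leq\E[\tilde F-2F]=O(\sqrt n)$, and so $\E\omega(q^2+q'^2)\to0$.

Let $I,J$ be fixed finite sets of indices, not both empty. By exchangeability,
$$
\E\Big[\omega\Big(\prod_{i\in I}\s_i\prod_{j\in J}\t_j\Big)^2\Big]=\E\omega\big(q^{|I|}q'^{|J|}\big)+O(1/n)\longrightarrow0.
$$
So the Boltzmann law of any fixed finite set of spins tends in probability to the uniform law. This remains true when finitely many couplings are set to zero, since the Boltzmann weights then change by factors tending uniformly to one in probability.

\emph{Step 2: proof of (a).} At $x_e=0$ we have $\omega(s_e)=\tanh h$. By Step 1, $h\to0$ in probability under each $P_t$. The integral in (\ref{eq:even}) thus tends to $a!\,c_a$, which gives the claim.

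\emph{Step 3: proof of (b).} An even set in a bipartite graph has an even number of edges, and those with four edges are the squares. By (\ref{eq:loop}) with $f=F$, $r=b$ and $\ell=6$,
$$
\E F(\lambda\xi)-\E F(\lambda\bar\xi)=\binom N2\binom K2w(\square)+O(n^{6-3b}),
$$
where $\square$ is a fixed square. The remainder is $o(n^{4-2b})$. Let $x_1,\dots,x_4$ be the couplings on $\square$. By (\ref{eq:lem2}),
$$
w(\square)=\lambda^{4b}\Big[(\E\xi^b)^4\;\E\big([x_1^bx_2^bx_3^bx_4^b]F\big)+o(1)\Big],
$$
the other couplings having the law of $\lambda\bar\xi$.

This Taylor coefficient is a fixed polynomial in the Boltzmann law of the four spins of $\square$ at $x_1=\dots=x_4=0$. By Step 1, its mean converges to its value for four independent fair signs. That value is the same coefficient of
$$
\sum_{l=1}^4\log\cosh x_l+\log\Big(1+\prod_{l=1}^4\tanh x_l\Big).
$$
Expand the last logarithm. The even powers of $\tanh$ contain no term $x^b$, and the odd powers give $c'_b$. Since $\binom N2\binom K2\sim\frac14\alpha^2(1-\alpha)^2n^4$, the claim follows.
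\end{proof}

\begin{proof}[Proof of Corollary \ref{co:iff}]
Sufficiency is Theorem \ref{th:main}. For necessity take $\beta<\beta_c$, and write
$$
D_1=\E A^{\bar\xi}_{N,K}-\E A^g_{N,K},\qquad D_2=\E A^\xi_{N,K}-\E A^{\bar\xi}_{N,K}.
$$
The proof of Theorem \ref{th:main} shows that (i) implies $D_1=O(n^{1-p/2})$, and that (ii) implies $D_2=O(n^{1-p/2})$.

If (i) first fails at order $a$, Theorem \ref{th:high} gives $D_1\sim k_1\beta^an^{1-a/2}$. If (ii) first fails at order $b$, it gives $D_2\sim k_2\beta^{4b}n^{3-2b}$. Here $k_1,k_2$ are nonzero and independent of $\beta$, and both exponents of $n$ exceed $1-p/2$.

So if (i) or (ii) fails, $D_1+D_2=O(n^{1-p/2})$ requires that both fail and that the leading terms cancel. This forces $a=4b-4$ and $k_1+k_2\beta^4=0$, which holds for at most one $\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
(a) We plant a few couplings of order one in a gaussian background. For a symmetric noise with law $\Pi$, define
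$$
\Phi_\Pi(x)=\E\big[\log\cosh(x+h)-\log\cosh h\big].
$$
Let $e=(i,j)$. The variable $h$ is $1$-Lipschitz in each coupling, and it changes sign when all the couplings at $\s_i$ are reversed. Hence $\Phi_\Pi$ is even. Also, conditionally on the couplings not meeting $\s_i$, the variable $h$ is centered, so the Efron--Stein inequality gives
\be\label{eq:h2}
\E h^2\leq n\lambda^2=2\beta^2.
\ee
Consequently, for every $\Pi$,
$$
\Phi_\Pi''(0)=\E\cosh^{-2}h\geq c_0:=\tfrac12\cosh^{-2}(2\beta),\qquad|\Phi_\Pi(x)|\leq|x|.
$$

Let $d$ be the largest even integer less than $p$. Let $\Psi_\Pi$ be $\Phi_\Pi$ minus its Taylor polynomial of degree $d$ at zero, so that $|\Psi_\Pi(z)|\leq C|z|^{d+2}$. By equivalence of norms on polynomials of degree at most $d$, the maximum modulus of that Taylor polynomial on $[0,X]$ is at least $c(d)c_0X^2$. We can therefore fix $X=X(\beta,d)$ and choose $x\in[0,X]$ as follows:
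\begin{itemize}
\item if $d=2$, then $x=X$ and $\Psi_\Pi(x)\leq X-c_0X^2/2\leq-1$ for every $\Pi$;
\item if $d\geq4$, then $|\Psi_\gamma(x)|\geq1$, where $x$ may depend on $N$ and $K$.
\end{itemize}

Let $\rho$ be uniform on $\{\pm x/\lambda\}$. Let $\pi$ be the signed measure on $[-1,1]$ whose density is an even polynomial of degree at most $d$, and whose moments of order at most $d$ are those of $\rho$. This density is $O(\lambda^{-d})$. Since $d<p$, for large $n$
$$
P_1=\gamma+n^{-p/2}(\rho-\pi)
$$
is a symmetric probability measure. Its moments of order at most $d+1$ are gaussian, and these include all orders less than $p$. Its absolute $p$-th moment is bounded in $n$.

Let $\xi$ have law $P_1$. By (\ref{eq:interp}) with $P_0=\gamma$, and by (\ref{eq:h}),
\begin{align*}
\E F(\lambda\xi)-\E F(\lambda g)&=NKn^{-p/2}\int_0^1dt\int\Psi_{P_t}(\lambda y)\,(\rho-\pi)(dy)\\
&=NKn^{-p/2}\Big[\int_0^1\Psi_{P_t}(x)\,dt+O(\lambda^2)\Big].
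\end{align*}
If $d=2$, the last integral is at most $-1$. If $d\geq4$, then $p>4$. The quantity $\Psi_{P_t}(x)$ is the mean of a regular function of the couplings other than $x_e$, namely a Taylor remainder of $F$ in $x_e$. So (\ref{eq:lind}) gives $\Psi_{P_t}(x)=\Psi_\gamma(x)+o(1)$, uniformly in $t$. In both cases the claim follows.

(b) By Theorem \ref{th:loop} we may replace $\xi$ by $\bar\xi$, and by Theorem \ref{th:high}(a) we may assume $\beta\geq\beta_c$. Let $D=\cosh^{-2}h$. Then $(\log\cosh)^{(4)}(h)=-2D(3D-2)$. By (\ref{eq:even}) and Jensen's inequality, it suffices to prove that $\liminf\E_tD\geq\beta_c/\beta$ uniformly in $t$, because $\beta_c/\beta>2/3$.

By (\ref{eq:h}) and a Taylor expansion,
$$
\frac d{d\lambda}\E_tF(\lambda y)=NK\,\E_t\big[y_e\tanh(\lambda y_e+h)\big]=NK\lambda\big(\E_tD+O(\lambda)\big).
$$
The function $\lambda\mapsto\E_tF(\lambda y)$ is convex. Its derivative is thus at least its difference quotient between any two inverse temperatures $\beta_1<\beta_2<\beta_c$. Computing this quotient by (\ref{eq:ann}), we find
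$$
\E_tD\geq\frac{\beta_1+\beta_2}{2\beta}-o(1).
$$
It remains to let $\beta_1,\beta_2\uparrow\beta_c$.
\end{proof}

\section{Further Remarks and Open Problems}

The proof of (\ref{eq:loop}) applies to any simple graph on $n$ vertices. Bipartiteness enters only through the length of the shortest cycle. In particular the method improves the rate of \cite{CH} for the SK model without field. There the new rate is exact at every temperature, for each fixed noise whose fourth moment is finite and not gaussian.

\begin{theorem}
Let $A_n^\xi=F(\lambda\xi)/n$ be the pressure of $n$ dichotomic spins on the complete graph, with no external field. Let $\beta>0$ and $\E\xi^4\leq M$. Then $|\E A^\xi_n-\E A^g_n|\leq C/n$. If $\kappa=\E\xi^4-3\neq0$, then also
$$
\liminf_{n\to\infty}\frac n\kappa\big(\E A^g_n-\E A^\xi_n\big)>0.
$$
\end{theorem}

\begin{proof}
By (\ref{eq:loop}) with $r=\ell=3$, we have $\E F(\lambda\xi)-\E F(\lambda\bar\xi)=O(n^{-3/2})$. The upper bound then follows from (\ref{eq:lind}) with $p=4$.

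For the lower bound, formula (\ref{eq:even}) holds unchanged, so it suffices to show that $\E_t(\log\cosh)^{(4)}(h)\leq-c+o(1)$ uniformly in $t$. Take $e=\{1,2\}$. The function $(\log\cosh)^{(4)}(h)=\partial_e^4F|_{x_e=0}$ is regular. We may therefore make the other couplings at the vertices $1$ and $2$ gaussian, at a cost $O(n\lambda^3)=o(1)$. Now
$$
Z_\pm=\frac12\,\E_\s\Big[\exp\Big(\sum_{3\leq k<l}x_{kl}\s_k\s_l\Big)\cosh\Big(\sum_{k\geq3}(x_{1k}\pm x_{2k})\s_k\Big)\Big].
$$
The gaussian vectors $(x_{1k}+x_{2k})_k$ and $(x_{1k}-x_{2k})_k$ are independent and have the same law. So, given the remaining couplings, $h$ is the difference of two i.i.d.\ variables. It follows that $\chi(z)=\E e^{izh}\geq0$. Moreover (\ref{eq:h2}) still holds, so $\chi(z)\geq1-\beta^2z^2$. From the Fourier representation
$$
\cosh^{-2}h=\int_\R e^{izh}\frac{z\,dz}{2\sinh(\pi z/2)}
$$
we conclude that
$$
\E(\log\cosh)^{(4)}(h)=-\int_\R\frac{z^3\chi(z)}{2\sinh(\pi z/2)}\,dz\leq-c(\beta)<0.\qedhere
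$$
\end{proof}

Theorems \ref{th:main} and \ref{th:loop} also hold in the presence of independent, integrable external fields with symmetric laws. Indeed, the average of $F$ over such fields is regular and gauge invariant. A nonzero deterministic field destroys the symmetry and is not covered. Nor are unbounded spins, such as those of the Hopfield model, or the ground state, since our constants grow with $\beta$.

Two questions are left open for the bipartite model. For $\beta\geq\frac32\beta_c$, our lower bound uses a noise that depends on the size of the system. We expect Theorem \ref{th:low}(b) to hold at all temperatures, as it does in the SK model, but the argument above does not apply, because the two ends of an edge feel different parties. It would also be interesting to know whether $n(\E A^\xi_{N,K}-\E A^g_{N,K})$ converges for $\beta>\beta_c$. By (\ref{eq:even}), this is a question about the second and fourth moments of $\omega(\s_i\t_j)$ in the low temperature phase.

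\begin{thebibliography}{99}

\bibitem{Aiz} M. Aizenman, \emph{Geometric analysis of $\phi^4$ fields and Ising models}, Comm. Math. Phys. 86 (1982), 1--48.

\bibitem{ALR} M. Aizenman, J. L. Lebowitz, D. Ruelle, \emph{Some rigorous results on the Sherrington--Kirkpatrick spin glass model}, Comm. Math. Phys. 112 (1987), 3--20.

\bibitem{CH} P. Carmona, Y. Hu, \emph{Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. 42 (2006), 215--222.

\bibitem{Cha} S. Chatterjee, \emph{A simple invariance theorem}, arXiv:math/0508213.

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.

\bibitem{YTC} Y.-T. Chen, \emph{Universality of Ghirlanda--Guerra identities and spin distributions in mixed $p$-spin models}, Ann. Inst. H. Poincar\'e Probab. Statist. 55 (2019), 528--550.

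\bibitem{CLSX} Y. Cheng, S.-H. Liu, Q.-M. Shao, J.-Y. Xu, \emph{Critical-window fluctuations and disorder universality for the Sherrington--Kirkpatrick model}, arXiv:2609.07446.

\bibitem{CL} H. Choo, J. O. Lee, \emph{Free energy and fluctuations of generalized bipartite Sherrington--Kirkpatrick models and generalized Hopfield models}, arXiv:2610.29055.

\bibitem{Gen} G. Genovese, \emph{Universality in bipartite mean field spin glasses}, arXiv preprint (2011); J. Math. Phys. 53 (2012), 123304.

\bibitem{GT} F. Guerra, F. L. Toninelli, \emph{The thermodynamic limit in mean field spin glass models}, Comm. Math. Phys. 230 (2002), 71--79.

\bibitem{Nis} H. Nishimori, \emph{Statistical Physics of Spin Glasses and Information Processing}, Oxford University Press, 2001.

\bibitem{Pei} Y. R. Pei, \emph{Disorder transfer for the critical SK overlap law}, arXiv:2609.14273.

\bibitem{SX} K. Schnelli, Y. Xu, \emph{Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices}, arXiv:2102.04330.

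\bibitem{Tal} M. Talagrand, \emph{Gaussian averages, Bernoulli averages, and Gibbs' measures}, Random Structures Algorithms 21 (2002), 197--204.

\end{thebibliography}

\end{document}
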